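# A Short Proof of the Duality Theorem for Robust Utility Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Gundel's duality theorem for maximizing $\inf_{Q\in\mathcal Q}E_Qu(X)$ in an incomplete market. The setting is the original one: the pricing and subjective measures form convex sets of equivalent measures, $\mathcal Q$ is weakly compact, $u$ satisfies the Inada conditions, and certain divergences are finite. As in the original, the optimal claim is identified whenever a robust minimax measure exists. A single inequality, obtained from Fatou's lemma, yields the integrability of this claim, its budget equation, its affordability, and its worst-case measure. We need no characterization of $f$-projections and no minimax theorem, and one of the two original hypotheses is not used.

**Keywords:** robust utility, convex duality, $f$-divergences, minimax measures, incomplete markets

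**JEL Classification:** D81, G11

**AMS Subject Classification:** 91B16, 91G10, 49N15

## 1 Introduction

Which payoff should an investor buy if she does not know the law of the market? Under the axioms of Gilboa and Schmeidler [3], she ranks payoffs by their least expected utility over a set of subjective measures. With endowment $x$, her task is to

$$\text{maximize }\ \inf_Q E_Qu(X)\quad\text{subject to}\quad \sup_P E_PX\le x, \tag{1}$$

where $Q$ and $P$ run through suitable sets of subjective measures and of martingale measures.

In 2001, Goll and Rüschendorf [4] treated the case of one subjective measure by minimizing an $f$-divergence. In 2005, Gundel ([5], Theorem 2) obtained the dual characterization for (1) that we reprove here. Her argument introduces a reversed divergence and applies Rüschendorf's characterization of $f$-projections [9] twice, once in each measure. It also needs a separate integrability estimate, an intermediate value argument for the Lagrange multiplier, and an assumption that makes the candidate claim admissible.

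In 2006, Föllmer and Gundel [2] developed the projection method further and added existence results; their Theorem 3.11 is the closest later result. Schied and Wu [10] and Owari [7, 8] prove related duality theorems under different hypotheses, using minimax or Fenchel duality theorems and compactness in spaces of random variables.

Our proof takes all the properties of the optimal claim from one inequality. Let $(\lambda^*,P^*,Q^*)$ solve the dual problem with value $J^*$, and let $X^*$ be the associated claim. We show that

$$\int \Big(u(X^*)\,dQ+\lambda\,(x-X^*)\,dP\Big)\ \ge\ J^* \tag{2}$$

for every triple $(\lambda,P,Q)$ of finite dual value. Absolute convergence of the integral is part of the conclusion, so no estimate has to be prepared beforehand. Varying $\lambda$ in (2) gives the budget equation, varying $P$ gives affordability, and varying $Q$ gives admissibility and the worst-case property. This replaces all the steps of [5] listed above. What remains is convexity in one real variable.

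The ingredients have earlier sources. The convex combinations we use occur in the proof of Theorem 2 in [5]. First-order conditions at a dual minimizer underlie [2, 4, 5, 9], and dual minimizers are treated as triples in [7]. We prove (2) by the classical device of perturbing a minimizer and following the best responses, as in Ekeland and Temam ([1], Chapter VI, proof of Proposition 2.1). Our contribution is to apply this device pointwise and in all three variables, so that it delivers the whole theorem.

Section 2 fixes the setting, and Section 3 proves (2) and its consequences. Sections 4 and 5 treat complete and incomplete markets. The example in Section 6, which is not needed for the proof, explains how the multiplier in the theorem must be chosen.

## 2 Preliminaries

Let $R$ be a probability measure on the Borel sets of a Polish space $\Omega$. Let $\mathcal P$ and $\mathcal Q$ be nonempty convex sets of probability measures equivalent to $R$, with $\mathcal Q$ weakly compact. In the financial application, $\mathcal P$ is the set of equivalent local martingale measures of a semimartingale. We write $E$ for expectation under $R$, and $p,q>0$ for the $R$-densities of $P,Q$. A *claim* is a real random variable. The notation $E_PX\le x$ includes the requirement $X^+\in L^1(P)$.

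The utility function $u:\mathbb R\to\mathbb R\cup\{-\infty\}$ is strictly increasing and strictly concave on its domain, whose interior is $(\bar x,\infty)$ with $\bar x\ge-\infty$. On this interval it is continuously differentiable, with $u'(\bar x+)=\infty$ and $u'(\infty)=0$. Thus $I:=(u')^{-1}$ is a continuous decreasing bijection from $(0,\infty)$ onto $(\bar x,\infty)$. For $y>0$, the maximum

$$v(y):=\max_z\,\{u(z)-yz\}$$

is attained exactly at $z=I(y)$.

For $\lambda>0$ put

$$v_\lambda(P|Q):=E_Q\,v\Big(\lambda\frac{dP}{dQ}\Big)\in(-\infty,\infty].$$

Writing a set in place of a measure means taking the infimum over that set.

**Definition 1** A minimizer $Q_P(\lambda)$ of $v_\lambda(P|\cdot)$ over $\mathcal Q$ is a *reverse $v_\lambda$-projection* of $P$. A minimizer of $v_\lambda(\cdot|\mathcal Q)$ over $\mathcal P$ is a *robust $v_\lambda$-projection*.

Reverse projections exist because $\mathcal Q$ is weakly compact ([6], Proposition 8.4; Remark 1 gives a direct argument). **Throughout the paper we assume**

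$$v_\mu(P|Q_P(\lambda))<\infty\quad\text{for all }P\in\mathcal P\text{ and }\lambda,\mu>0. \tag{A1}$$

The theorem in [5] has a second hypothesis, (A2), which requires $E_Q[u(I(\lambda\,dP/dQ_P(\lambda)))^-]<\infty$ whenever $v_\lambda(P|Q)<\infty$. We do not assume it. As in [5], only the final assertion of the theorem uses

$$I\Big(\lambda\frac{dP}{dQ}\Big)\in L^1(P)\quad\text{for all }P\in\mathcal P,\ Q\in\mathcal Q\text{ and }\lambda>0. \tag{A3}$$

For $x>\bar x$ and $P\in\mathcal P$, let

$$V_P(x):=\inf_{\lambda>0}\{v_\lambda(P|\mathcal Q)+\lambda x\}.$$

Proposition 2 will show that the superdifferential $\partial V_P(x)$ consists of a single positive number $\lambda_P(x)$. Following [5], we set

$$\begin{aligned}
\mathcal Q_P&:=\{Q\in\mathcal Q: v_{\lambda_P(x)}(P|Q)<\infty\},\\
\mathcal X_P(x)&:=\{X\in L^1(P): E_PX\le x,\ E_Q[u(X)^-]<\infty\text{ for all }Q\in\mathcal Q_P\},\\
U_P(x)&:=\sup_{X\in\mathcal X_P(x)}\ \inf_{Q\in\mathcal Q_P}E_Qu(X),\qquad U(x):=\inf_{P\in\mathcal P}U_P(x).
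\end{aligned}$$

Suprema of expected utilities extend over the claims for which the expectation is defined.

**Definition 2** A measure $P^*\in\mathcal P$ with $U_{P^*}(x)=U(x)$ is a *robust minimax measure* for $x$.

## 3 Minimizers of the Dual Problem

Fix $x>\bar x$. For a triple $\theta=(\lambda,P,Q)$ in $\Theta:=(0,\infty)\times\mathcal P\times\mathcal Q$, consider the random function

$$\ell_\theta(z):=q\,u(z)+\lambda p\,(x-z).$$

Its unique maximizer is $X_\theta:=I(\lambda p/q)$. The dual problem is to minimize

$$J(\theta):=E\,\ell_\theta(X_\theta)=v_\lambda(P|Q)+\lambda x$$

over $\Theta$. Since $\ell_\theta(X_\theta)\ge\ell_\theta(x)=q\,u(x)$, this expectation is well defined and $J\ge u(x)$.

If $J(\theta)<\infty$ and $E_PX\le x$, then integrating $q\,u(X)\le\ell_\theta(X_\theta)+\lambda p\,(X-x)$ shows that $u(X)^+\in L^1(Q)$ and

$$E_Qu(X)\le J(\theta),\quad\text{with equality only if }X=X_\theta\text{ a.s.} \tag{3}$$

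For $\theta_0,\theta_1\in\Theta$ and $t\in[0,1]$, define $\theta_t\in\Theta$ by

$$\lambda_t=(1-t)\lambda_0+t\lambda_1,\quad \lambda_tP_t=(1-t)\lambda_0P_0+t\lambda_1P_1,\quad Q_t=(1-t)Q_0+tQ_1.$$

Then

$$\ell_{\theta_t}=(1-t)\ell_{\theta_0}+t\,\ell_{\theta_1},\quad\text{and hence}\quad J(\theta_t)\le(1-t)J(\theta_0)+tJ(\theta_1). \tag{4}$$

The next lemma is inequality (2).

**Lemma 1** *Suppose that $\theta_0$ minimizes $J$ and that $J(\theta_1)<\infty$. Then $\ell_{\theta_1}(X_{\theta_0})\in L^1(R)$ and*

$$E\,\ell_{\theta_1}(X_{\theta_0})\ge J(\theta_0).$$

*Proof* Write $\ell_t$ and $X_t$ for $\ell_{\theta_t}$ and $X_{\theta_t}$. The variables $\ell_1(X_t)$, $0\le t\le1$, have the integrable upper bound $\ell_1(X_1)$. By minimality, (4), and $\ell_0(X_t)\le\ell_0(X_0)$,

$$J(\theta_0)\le E\,\ell_t(X_t)\le(1-t)J(\theta_0)+t\,E\,\ell_1(X_t)\qquad(0<t\le1).$$

Thus $E\,\ell_1(X_t)\ge J(\theta_0)$. As $t\downarrow0$, we have $\ell_1(X_t)\to\ell_1(X_0)$ pointwise, by continuity of $I$ and $u$. Fatou's lemma gives $E\,\ell_1(X_0)\ge J(\theta_0)>-\infty$. Together with the upper bound, this also proves integrability. □

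**Proposition 1** *Let $\theta^*=(\lambda^*,P^*,Q^*)$ minimize $J$, where $Q^*=Q_{P^*}(\lambda^*)$, and put $X^*:=X_{\theta^*}$.*

*(i) $E_{P^*}X^*=x$ and $E_{Q^*}u(X^*)=J(\theta^*)$.*

*(ii) If $P\in\mathcal P$ and $v_{\lambda^*}(P|Q^*)<\infty$, then $X^*\in L^1(P)$ and $E_PX^*\le x$.*

*(iii) If $Q\in\mathcal Q$ and $v_{\lambda^*}(P^*|Q)<\infty$, then $u(X^*)\in L^1(Q)$ and $E_Qu(X^*)\ge J(\theta^*)$.*

*(iv) Every minimizer $\theta$ of $J$ satisfies $X_\theta=X^*$ a.s.*

*Proof* Whenever $J(\theta)<\infty$, Lemma 1 shows that

$$D:=\ell_\theta(X^*)-\ell_{\theta^*}(X^*)$$

is integrable with $ED\ge0$. We change one coordinate of $\theta^*$ at a time.

(i) By (A1) we may take $\theta=(\lambda,P^*,Q^*)$ with any $\lambda>0$. Then $D=(\lambda-\lambda^*)p^*(x-X^*)$. Since $\lambda-\lambda^*$ can have either sign, $X^*\in L^1(P^*)$ and $E_{P^*}X^*=x$. Consequently $q^*u(X^*)=\ell_{\theta^*}(X^*)-\lambda^*p^*(x-X^*)$ is integrable with expectation $J(\theta^*)$.

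(ii) Take $\theta=(\lambda^*,P,Q^*)$, so that $D=\lambda^*(p-p^*)(x-X^*)$, and use (i).

(iii) Take $\theta=(\lambda^*,P^*,Q)$, so that $D=(q-q^*)u(X^*)$, and use (i).

(iv) Lemma 1 gives $E\,\ell_\theta(X^*)\ge J(\theta^*)=E\,\ell_\theta(X_\theta)$, and $X_\theta$ is the unique maximizer of $\ell_\theta$. □

It remains to locate the multiplier. Put

$$H(\lambda):=v_\lambda(\mathcal P|\mathcal Q),\qquad V(y):=\inf_{\lambda>0}\{H(\lambda)+\lambda y\}\quad(y\in\mathbb R),$$

so that $V(x)=\inf_\Theta J$.

**Lemma 2** *The set $\partial V(x)$ is nonempty and equals the set of minimizers of $H(\lambda)+\lambda x$ over $\lambda>0$.*

*Proof* By (A1), (4) and $J\ge u(x)$, the function $H$ is finite and convex. The function $V$ is concave and nondecreasing, and $u\le V<\infty$ on $(\bar x,\infty)$. Hence $\emptyset\ne\partial V(x)\subseteq[0,\infty)$.

A minimizer $\lambda$ satisfies $V(y)\le H(\lambda)+\lambda y=V(x)+\lambda(y-x)$ for all $y$, so it lies in $\partial V(x)$. Conversely, let $\lambda\in\partial V(x)$ be positive, and let $-y$ be the slope of a supporting line to $H$ at $\lambda$. Then

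$$H(\lambda)+\lambda y=V(y)\le V(x)+\lambda(y-x),$$

so $\lambda$ is a minimizer.

Finally, suppose that $0\in\partial V(x)$. Then $u\le V\le c:=V(x)$ on $(\bar x,\infty)$. Choose $P,Q$ with $v_1(P|Q)<\infty$, and for $0<\mu\le1$ set

$$G_\mu:=\max_{z>\bar x}\Big\{q\,\frac{u(z)-c}{\mu}+p\,(x-z)\Big\}.$$

Then $G_1$ is integrable and $EG_\mu=(J(\mu,P,Q)-c)/\mu\ge0$. But $u\le c$ implies that $G_\mu$ decreases as $\mu\downarrow0$ and that $G_\mu\le p\,(x-I(\mu p/q))\to-\infty$. This contradicts monotone convergence. □

**Remark 1** Topology enters only through the existence of reverse projections, which can be seen as follows. Truncate $X_\theta$ to compact intervals $K_n\uparrow(\bar x,\infty)$ containing $x$, and approximate each truncation a.s. by continuous $K_n$-valued functions. Monotone and dominated convergence give

$$J(\theta)=\sup_X\{E_Qu(X)+\lambda(x-E_PX)\},$$

where $X$ ranges over the continuous functions with values in some $K_n$. So $J$ is weakly lower semicontinuous in $Q$ and attains its minimum over $\mathcal Q$.

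## 4 Duality in a Complete Market

We now apply Section 3 with $\{P\}$ in place of $\mathcal P$. In this case $V$ becomes $V_P$.

**Proposition 2** *Let $x>\bar x$ and $P\in\mathcal P$. Then $\partial V_P(x)$ consists of a single number $\lambda_P(x)>0$, the reverse projection $Q_P:=Q_P(\lambda_P(x))$ is unique, and*

$$U_P(x)=V_P(x).$$

*The a.s. unique claim attaining $U_P(x)$ is $I(\lambda_P(x)\,dP/dQ_P)$.*

*Proof* By Lemma 2, $\partial V_P(x)$ is nonempty, and each of its elements $\lambda$ gives a minimizer $(\lambda,P,Q_P(\lambda))$ of $J$. By Proposition 1(iv), all minimizers $(\lambda,P,Q)$ have the same claim $X^*$, and hence the same ratio $q/\lambda=p/u'(X^*)$. This ratio has expectation $1/\lambda$, so it determines both $\lambda$ and $Q$.

By Proposition 1(i) and (iii), $X^*\in\mathcal X_P(x)$ and $\inf_{Q\in\mathcal Q_P}E_Qu(X^*)=V_P(x)$. By (3), every other claim in $\mathcal X_P(x)$ has expected utility less than $V_P(x)$ under $Q_P\in\mathcal Q_P$. □

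## 5 Duality in an Incomplete Market

The following statement contains Theorem 2 of [5].

**Theorem 1** *In the setting of Section 2, assume (A1) and let $x>\bar x$.*

*(i) The set $\partial U(x)$ is a nonempty subset of $(0,\infty)$, and every $\lambda\in\partial U(x)$ satisfies*

$$U(x)=v_\lambda(\mathcal P|\mathcal Q)+\lambda x.$$

*(ii) A measure $P^*\in\mathcal P$ is a robust minimax measure if and only if it is a robust $v_{\lambda(x)}$-projection for some $\lambda(x)\in\partial U(x)$. In that case $\lambda(x)=\lambda_{P^*}(x)$.*

*For the remaining assertions, suppose that a robust minimax measure $P^*$ exists. Take $\lambda(x)$ as in (ii), and let $Q^*$ be the reverse $v_{\lambda(x)}$-projection of $P^*$.*

*(iii) The claim*

$$X^*:=I\Big(\lambda(x)\frac{dP^*}{dQ^*}\Big)$$

*satisfies $E_{P^*}X^*=x$. It is the a.s. unique maximizer both in the definition of $U_{P^*}(x)$ and in (5) below.*

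*(iv) We have*

$$U(x)=\sup\Big\{\inf_{Q\in\mathcal Q_{P^*}}E_Qu(X):\ \sup_{P\in\mathcal P_{Q^*}}E_PX\le x\Big\}, \tag{5}$$

*where*

$$\mathcal P_{Q^*}:=\{P\in\mathcal P:v_{\lambda(x)}(P|Q^*)<\infty\},\qquad \mathcal Q_{P^*}=\{Q\in\mathcal Q:v_{\lambda(x)}(P^*|Q)<\infty\}.$$

*If (A3) also holds, then*

$$\begin{aligned}
\mathcal P_{Q^*}&=\Big\{P\in\mathcal P:\sup_{X\in\mathcal X_P(x)}E_{Q^*}u(X)<\infty\Big\},\\
\mathcal Q_{P^*}&=\Big\{Q\in\mathcal Q:\sup_{X\in\mathcal X_{P^*}(x)}E_Qu(X)<\infty\Big\},
\end{aligned}$$

*and, for the given $P^*$ and $Q^*$, these sets depend neither on the multiplier nor on $x$.*

**Remark 2** By Proposition 1, $X^*\in L^1(P)$ for all $P\in\mathcal P_{Q^*}$, and $u(X^*)\in L^1(Q)$ for all $Q\in\mathcal Q_{P^*}$. Thus (5) remains true if these integrability conditions are imposed on the competing claims.

*Proof* (i) Proposition 2 gives $U=\inf_PV_P=V$ on $(\bar x,\infty)$. Supergradients of a concave function are determined locally, so $\partial U(x)=\partial V(x)$, and Lemma 2 applies.

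(ii) We describe the minimizers $(\lambda,P)$ of $v_\lambda(P|\mathcal Q)+\lambda x$ in two ways. Minimize first over $P$. By Lemma 2, they are the pairs for which $\lambda\in\partial U(x)$ and $P$ is a robust $v_\lambda$-projection. Now minimize first over $\lambda$. By Lemma 2 for $\{P\}$ and Proposition 2, they are the pairs for which $U_P(x)=U(x)$ and $\lambda=\lambda_P(x)$. Comparing the two descriptions proves (ii).

(iii) and (iv) By the preceding paragraph, $(\lambda(x),P^*,Q^*)$ minimizes $J$, with value $U(x)$. Proposition 1 gives

$$\sup_{P\in\mathcal P_{Q^*}}E_PX^*=E_{P^*}X^*=x,\qquad \inf_{Q\in\mathcal Q_{P^*}}E_Qu(X^*)=E_{Q^*}u(X^*)=U(x).$$

Any other claim $X$ allowed in (5) has $E_{P^*}X\le x$. By (3), $E_Qu(X)$ is then defined for all $Q\in\mathcal Q_{P^*}$, and $E_{Q^*}u(X)<U(x)$. This proves (5) with $X^*$ as the unique maximizer. The assertion about $U_{P^*}(x)$ is part of Proposition 2.

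Now assume (A3). We show that, for every $\theta=(\lambda,P,Q)\in\Theta$ and every $x>\bar x$,

$$v_\lambda(P|Q)<\infty\iff\sup_{X\in\mathcal X_P(x)}E_Qu(X)<\infty. \tag{6}$$

This gives the remaining assertions, since the left side does not involve $x$ and the right side does not involve $\lambda$.

The forward implication follows from (3). Suppose instead that $v_\lambda(P|Q)=\infty$. Since $X_\theta\in L^1(P)$, we then have $E_Qu(X_\theta)=\infty$. Fix $y\in(\bar x,x)$ and put

$$Y:=(1-\varepsilon)y+\varepsilon\max(X_\theta,y).$$

Then $Y\ge y$, and $E_PY\le x$ for small $\varepsilon\in(0,1)$, so $Y\in\mathcal X_P(x)$. Concavity and monotonicity give $u(Y)\ge(1-\varepsilon)u(y)+\varepsilon u(X_\theta)$. Hence $E_Qu(Y)=\infty$, which proves (6). □

## 6 An Example

In part (iii), $\lambda(x)$ is the supergradient that part (ii) associates with $P^*$. This pairing is implicit in [5]. The following example shows that an arbitrary element of $\partial U(x)$ would not do.

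Take one period, $\Omega=\{-1,0,1\}$, $S_0=x=\frac12$ and $S_1(\omega)=\omega$. Choose a utility function whose values at $-1,0,1$ are $-\frac92,-\frac34,\frac38$ and whose derivatives there are $4,2,1$. This is possible because each of the chord slopes $\frac{15}4$ and $\frac98$ lies strictly between the adjacent derivatives. Note that

$$u(S_1)=\tfrac34\,(S_1-x)\,u'(S_1). \tag{7}$$

The equivalent martingale measures are $P_a=(a,\frac12-2a,\frac12+a)$ with $0<a<\frac14$. For $\lambda_a:=4/(3+a)$, the formula $dQ_a:=\lambda_a\,dP_a/u'(S_1)$ defines a probability measure. Fix $a\ne b$ in $(0,\frac14)$, and let $\mathcal Q$ be the segment from $Q_a$ to $Q_b$. All integrability assumptions hold because $\Omega$ is finite.

By (7), $E_Qu(S_1)=0$ for every $Q\in\mathcal Q$, so $J\ge0$ by (3). Both $\theta=(\lambda_a,P_a,Q_a)$ and $\theta=(\lambda_b,P_b,Q_b)$ satisfy $X_\theta=S_1$ and $J(\theta)=0$. Therefore $P_a$ is a robust minimax measure, $\lambda_b\in\partial U(x)$, and $S_1$ is the unique optimal claim. However, $I(\lambda_b\,dP_a/dQ)=S_1$ would force $Q=(\lambda_b/\lambda_a)Q_a$, which is not a probability measure.
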